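# Data Partition and Convergence Speed of Diffusion Adaptation for Compressive Sensing: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion adaptation for compressive sensing (CS), the rows of the measurement matrix are divided among the nodes of a network, and each node reads its own rows cyclically. Equal shares are the usual choice. In this paper we ask how the convergence speed depends on the shares. For the linear part of the algorithm and large Gaussian matrices, we derive the exact limiting learning curve and its decay rate for every partition, with no independence assumption. We then show that, up to unit relaxation, every partition with rational ratios is a strict local minimum of the rate. Changing the shares by a small relative amount $\varepsilon$, in any direction, raises the rate by a term of order $\varepsilon^{2/3}$, whose constant involves the first zero of the derivative of the Airy function. The uniform partition is therefore locally the slowest, and an optimal partition must have an irrational ratio.

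## I. Introduction

Compressive sensing recovers a sparse vector of dimension $N$ from $M<N$ linear measurements. For large problems, storing the measurement matrix is itself a burden. The $l_0$-LMS algorithm [2] reads one row at a time and reuses the rows cyclically. He, Wang, Wang and Chen [1] combined it with sparse diffusion adaptation [3]. In their D$l_0$-LMS algorithm, node $k$ of a network stores only $L_k$ rows and cycles through them.

This framework has a design variable that a single filter lacks, namely the partition $(L_1,\dots,L_P)$. The uniform partition is recommended in [1], on the ground that it keeps all reuse periods long. The analysis there cannot test this advice. Its mean-square theory treats reused rows as fresh, so the $L_k$ drop out. Its deterministic criterion involves a product of $\mathrm{lcm}(L_1,\dots,L_P)$ matrices, which is evaluated only numerically.

In this paper we determine the convergence rate as a function of the partition, at a fixed step size and in the large-system limit. The rate is given by the top of the spectrum of a quasi-periodic operator. Our main result is that it has a downward cusp of exponent $2/3$ at every commensurate partition. For two nodes, it is thus not monotone on any interval of splitting ratios. At the uniform partition with doubly stochastic weights, the gain is proportional to the two-thirds power of the Gini coefficient of the shares.

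The closest exact result is due to De Sa, Ahle, Bulatov and Ré [5], who computed the limiting learning curve of a single filter that repeats one fixed ordering of a square Gaussian system. Their method uses powers of one epoch matrix, and no such matrix is available when the periods are incommensurate. Exact rates over networks are known for fresh Gaussian data [4]. Mean-field limits of multi-pass stochastic gradient descent are given in [6], and deterministic bounds for cyclic Kaczmarz iterations in [7]. To our knowledge, the effect of several different reuse periods on the rate has not been determined before.

Our result is also related to Hofstadter's butterfly [8], whose band edges have corners at rational flux, described by the Wilkinson–Rammal formula [9]. That picture guided our analysis, although the exponent there is $1$. We also borrow the Perron-weighted network centroid [10], the leave-one-out method, a sign argument modelled on taboo probabilities [11], and ground-state substitution and IMS localization from Schrödinger operator theory [12].

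Section II describes the model. Section III contains the convergence analysis, Section IV evaluates the constants, and Section V concludes. Proofs are collected in the appendices.

## II. Diffusion Adaptation with a General Data Partition

Let $\boldsymbol y=\boldsymbol\Theta\boldsymbol x$, where $\boldsymbol\Theta\in\mathbb R^{M\times N}$ and $\boldsymbol x$ is a deterministic unit vector. Node $k$ holds $L_k$ rows, with $\sum_kL_k=M$. At iteration $i$ it reads its row number $\mathrm{mod}(i,L_k)+1$, written $\boldsymbol u_k(i)$, and the corresponding measurement $d_k(i)$. Without the zero attractor, the adapt-then-combine algorithm of [1] is

$$
\begin{aligned}
\boldsymbol\psi_l(i+1)&=\boldsymbol w_l(i)+\mu\sum_m S_{ml}\big(d_m(i)-\boldsymbol u_m^T(i)\boldsymbol w_l(i)\big)\boldsymbol u_m(i),\\
\boldsymbol w_k(i+1)&=\sum_l A_{lk}\boldsymbol\psi_l(i+1),\qquad \boldsymbol w_k(0)=\boldsymbol 0 .
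\end{aligned}\tag{1}
$$

We use the following assumptions.

**A1.** The entries of $\boldsymbol\Theta$ are independent $\mathcal N(0,1/M)$ variables. As $N\to\infty$, we have $M/N\to\kappa\in(0,1)$ and $PL_k/M\to\ell_k>0$, while $P\ge2$, $\boldsymbol A$, $\boldsymbol S$ and $\mu$ stay fixed.

**A2.** The matrices $\boldsymbol A$ and $\boldsymbol S$ are nonnegative, $\boldsymbol A^T\boldsymbol 1=\boldsymbol S\boldsymbol 1=\boldsymbol 1$, and $\boldsymbol A$ is primitive. We let $\boldsymbol\pi$ be the probability vector with $\boldsymbol A\boldsymbol\pi=\boldsymbol\pi$.

**A3.** The *relaxations* $\omega_k=\mu(\boldsymbol S\boldsymbol\pi)_k/\kappa$ lie in $(0,2)$.

We call $\ell=(\ell_1,\dots,\ell_P)$ the partition, so that $\sum_k\ell_k=P$, and we put $\nu=\kappa/P$. One unit of time is $M/P$ iterations, and its cost is the same for all partitions. Errors are measured from the minimum-norm solution $\boldsymbol\Theta^+\boldsymbol y$.

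**Remark 1:** For doubly stochastic weights, $\omega_k=\mu/(P\kappa)$. Then A3 is the limiting form of the bound $\mu<2PM/(P+N+1)$ in [1]. The condition $\omega_k\le1$ used below is the lower half of this range. It includes $\mu=P\kappa$, the step size of the D$l_0$-LMS learning-curve experiment in [1].

## III. Convergence Analysis

### A. Learning curve under data reuse

All functions in this subsection vanish at negative arguments. Define $g$, $f_k$ and $h_k$ by

$$
g'(t)=-\nu\sum_kf_k(t),\quad g(0)=1,\qquad f_k(t)=\sum_{n\ge0}h_k(n)\,g(t-n\ell_k),\tag{2}
$$

$$
h_k(0)=\omega_k,\qquad h_k(n)=-\omega_k\sum_{p=1}^ng(p\ell_k)\,h_k(n-p).\tag{3}
$$

This delay system is solved uniquely by stepping forward in time. Let $R_k=\sum_{n\ge0}R_k^{(n)}$, where $R_k^{(0)}(t,t')=f_k(t)f_k(t')$ and

$$
R_k^{(n+1)}(t,t')=\nu\sum_l\sum_{j\in\mathbb Z}\int_0^tf_k(t-v)f_k(t'-v-j\ell_l)\,R_l^{(n)}(v,v+j\ell_l)\,dv.\tag{4}
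$$

On bounded sets the terms are $O(C^n/n!)$. Splitting the integral according to $v$ modulo $\ell_l$ shows inductively that each term is a positive semidefinite kernel.

**Proposition 1.** *Under A1–A3, for every node $k$ and every $t\ge0$,*

$$
\big\|\boldsymbol w_k(\lfloor tM/P\rfloor)-\boldsymbol\Theta^+\boldsymbol y\big\|^2\to D(t)=\nu\sum_l\frac{2-\omega_l}{\omega_l}\int_t^\infty R_l(v,v)\,dv\tag{5}
$$

*in probability. Moreover, $D$ decays exponentially and $|g(t)-1+\kappa|^2\le D(t)$.*

*Proof:* See Appendix A.

We define the **convergence rate** of the partition as

$$
r(\ell)=\sup\{\gamma: D(t)=O(e^{-2\gamma t})\}.
$$

### B. Convergence rate under an arbitrary partition

Put $\hat g(s)=\int_0^\infty g(t)e^{-st}dt$ and $\hat h_k(s)=\sum_nh_k(n)e^{-sn\ell_k}$. Define the periodization

$$
\mathcal P_kF(\theta)=\ell_k^{-1}\sum_{j\in\mathbb Z}F(\theta+2\pi j/\ell_k).
$$

On functions of $s$ it acts on $\operatorname{Im}s$. Equations (2) and (3) are equivalent to

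$$
\hat g=\frac1{s+\nu\sum_k\hat h_k},\qquad \hat h_k=\frac{\omega_k}{1+\omega_k\Psi_k},\qquad \Psi_k=\frac1{e^{s\ell_k}-1}+\mathcal P_k\Big[\hat g-\frac1s\Big],\tag{6}
$$

because $\Psi_k=\sum_{n\ge1}g(n\ell_k)e^{-sn\ell_k}$ by Poisson summation.

Let $\gamma_1(\ell)$ be the supremum of those $\gamma$ for which $g(t)-1+\kappa=O(e^{-\gamma t})$ and all $h_k(n)=O(e^{-\gamma n\ell_k})$. Then (6) extends to $\operatorname{Re}s>-\gamma_1$, where the only pole of $\hat g$ is at $0$. For $0\ne\gamma<\gamma_1$, set

$$
W(\theta)=|\hat g(-\gamma+\mathrm i\theta)|^2,\qquad V_k(\theta)=\nu|\hat h_k(-\gamma+\mathrm i\theta)|^2 .
$$

By (6), these functions are smooth and positive, and $W(\theta)\sim\theta^{-2}$ at infinity.

On tuples $Y$ in which $Y_k$ has period $2\pi/\ell_k$, define

$$
(\mathcal KY)_k=V_k\,\mathcal P_k\Big(W\sum_lY_l\Big).
$$

Conjugation by $\sqrt{V_k}$ turns $\mathcal K$ into a positive semidefinite self-adjoint operator $\mathcal H$. Writing $\langle\cdot\rangle$ for the mean over a period, its norm is

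$$
\Lambda(\gamma,\ell)=\sup_Y\frac{\frac1{2\pi}\int_{\mathbb R}W\,|\sum_kY_k|^2\,d\theta}{\sum_k\langle|Y_k|^2/V_k\rangle}.\tag{7}
$$

**Proposition 2.** *Under A1–A3, $\log\Lambda$ is convex in $\gamma\in(0,\gamma_1)$ with positive one-sided derivatives, and*

$$
r(\ell)=\sup\{\gamma\in(0,\gamma_1(\ell)):\Lambda(\gamma,\ell)<1\}.
$$

*Proof:* See Appendix B.

### C. Commensurate partitions

Call $\ell^0$ *commensurate* if all ratios $\ell_k^0/\ell_l^0$ are rational. Let $T$ be the least common multiple of the $\ell_k^0$, and put

$$
n_k=T/\ell_k^0,\qquad n_*=\mathrm{lcm}(n_1,\dots,n_P),\qquad\theta_j=2\pi j/T.
$$

The operator $\mathcal K$ now couples only frequencies in the same coset $\{\theta+\theta_j\}_{j\in\mathbb Z}$. On that coset it is a finite nonnegative matrix $K(\gamma,\theta)$, indexed by pairs $(k,\ j\bmod n_k)$. The indices $(k,j)$ and $(l,j)$ are linked for every integer $j$. Since $\gcd(n_1,\dots,n_P)=1$, the matrix is irreducible.

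Its Perron root $B(\gamma,\theta)$ is smooth and has period $2\pi/T$, and $\Lambda(\gamma,\ell^0)=\max_\theta B(\gamma,\theta)$. The Perron vectors, normalized to have sum one, define smooth positive functions $\varphi_k(\gamma,\theta)$ of period $2\pi/\ell_k^0$ with $\mathcal K\varphi=B\varphi$.

**Proposition 3.** *Suppose also that all $\omega_k\le1$. Let $\ell^0$ be commensurate and $r_0=r(\ell^0)$. Then $r_0<\gamma_1(\ell^0)$, $B(r_0,0)=1$ and $\partial_\gamma B(r_0,0)>0$. There is $c>0$ such that, for $\gamma$ near $r_0$,*

$$
B(\gamma,\theta)\le B(\gamma,0)-c\,\operatorname{dist}(\theta,2\pi\mathbb Z/T)^2.\tag{8}
$$

*Proof:* See Appendix C.

### D. Effect of a small change of the partition

For a partition $\ell\neq\ell^0$, put $\rho_k=\ell_k/\ell^0_k$ and $\varepsilon=\max_k|\rho_k-1|$. Let a bar denote the average over $\theta=\theta_j$, $0\le j<n_*$, at $\gamma=r_0$ and the partition $\ell^0$. Define

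$$
\alpha=\frac{\sum_{k<l}\overline{\varphi_k\varphi_l}\,|\rho_k-\rho_l|}{\sum_k\overline{\varphi_k^2/V_k}},\qquad\beta=-\tfrac12\partial_\theta^2B(r_0,0)>0 .
$$

Since $\sum_k\ell_k^0(\rho_k-1)=0$, we have $\alpha\asymp\varepsilon$. Let $-\mathsf a=-1.01879\ldots$ be the first zero of $\mathrm{Ai}'$.

**Theorem 1.** *Assume A1–A3 and $\omega_k\le1$ for all $k$. At every commensurate partition $\ell^0$,*

$$
r(\ell)=r(\ell^0)+(1+o(1))\,\frac{\mathsf a\,\beta^{1/3}}{\partial_\gamma B(r_0,0)}\,\alpha^{2/3}\qquad\text{as }\ell\to\ell^0.\tag{9}
$$

*In particular, $\ell^0$ is a strict local minimum of $r$.*

*Proof:* See Appendices D and E.

The exponent has a simple explanation. The operator $\mathcal K$ couples the lattices $\ell_k\mathbb Z$ of reuse lags, and the tail $W\sim\theta^{-2}$ gives this coupling a corner at zero offset. After the change, lattice points that coincided at lag $t$ are about $\varepsilon|t|$ apart, which weakens the coupling by $\alpha|t|$. Confining the slowest mode to lags $|t|\le R$ costs about $\beta/R^2$. The two losses balance at $R\asymp\varepsilon^{-1/3}$.

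**Remark 2:** Commensurate partitions are dense. Hence $r$ is not Hölder continuous of any exponent above $2/3$ on any open set, and for $P=2$ it is monotone on no interval. Every local maximizer has an irrational ratio.

**Remark 3:** If $\mathrm{lcm}(L_1,\dots,L_P)=O(M)$, the limiting partition is commensurate. So is the limit of the balanced choice $L_k\in\{\lfloor M/P\rfloor,\lfloor M/P\rfloor+1\}$ in [1]. Each of these designs has a lower rate than all other sufficiently close limiting partitions.

### E. Further analysis under the uniform partition

For $\ell^0=(1,\dots,1)$ we have $T=n_k=1$. The matrix $K$ has rank one, $\varphi_k\propto V_k$, and $B=(\sum_kV_k)\,\mathcal P_1W$. Put $X=e^{-1/\hat g}$. Since $1/\hat g(s+2\pi\mathrm ij)=1/\hat g(s)+2\pi\mathrm ij$, the partial fraction expansion of $\coth$ gives

$$
\Psi_k=\frac X{1-X},\qquad B=\frac{|X|^2-1}{\log|X|^2}\;\nu\sum_k\frac{\omega_k^2}{|1-(1-\omega_k)X|^2}.
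$$

If the $\omega_k$ are equal, then $\alpha=\kappa\,\hat h_1(-r_0)^2\,G$, where

$$
G=\frac1{2P^2}\sum_{k,l}|\ell_k-\ell_l|
$$

is the Gini coefficient of the partition.

**Proposition 4.** *Let the weights be doubly stochastic and $\mu=P\kappa$. Let $X_0>1$ solve $\kappa(X_0^2-1)=2\log X_0$. As $G\to0$, we have $r(\ell)=r_0+(1+o(1))\,c_\kappa G^{2/3}$, where*

$$
r_0=\log X_0-\kappa(X_0-1),\qquad c_\kappa=\mathsf a\kappa\Big(\frac{X_0}2\Big)^{1/3}\left[\frac{(X_0-1)^2\log X_0}{\kappa X_0^2-1}\right]^{2/3}.
$$

*Proof:* Here $\omega_k=1$, so $\hat h_k=1-X$ and $-s=\log X-\kappa(X-1)$. On $(-\gamma_1,0)$ the function $\hat g$ has no zeros and is negative near $0$, so $X>1$ there. Also $B=b(\log|X|)$ with the increasing function $b(u)=\kappa(e^{2u}-1)/(2u)$. The condition $B=1$ gives $X_0$ and $r_0$. At that point $b'=(\kappa X_0^2-1)/\log X_0$, and implicit differentiation gives

$$
\partial_\gamma B=\frac{b'}{1-\kappa X_0},\qquad\beta=\frac{\kappa X_0\,b'}{2(1-\kappa X_0)^3}.
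$$

Substitute these and $\alpha=\kappa(X_0-1)^2G$ into (9). ∎

For $\kappa=1$, the equation for $X$ becomes the Lambert equation that appears in [5].

## IV. Numerical Example

The table evaluates the formulas of Proposition 4. The ratio $\kappa=0.2$ is the one used in [1].

| $\kappa$ | $X_0$ | $r_0$ | $c_\kappa$ |
|---|---|---|---|
| 0.1 | 6.095 | 1.298 | 0.987 |
| 0.2 | 3.782 | 0.774 | 0.788 |
| 0.5 | 1.874 | 0.191 | 0.368 |

The constants depend neither on the number of nodes nor on the topology. The expansion is local, and it does not imply that the total gain from repartitioning is large.

## V. Conclusion

We have found the limiting learning curve and convergence rate of diffusion adaptation with cyclic data reuse, for every data partition. Up to unit relaxation, the rate has a two-thirds power cusp at each commensurate partition, so equal shares never maximize it.

The results concern the linear recursion (1), with $N\to\infty$ taken before $t\to\infty$. We have not treated the zero attractor, the opposite order of limits, or the cusp for $1<\omega_k<2$. The existence and location of a best partition also remain open.

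## Appendix A: Proof of Proposition 1

Number the pairs $(i,k)$ lexicographically by $n=0,1,\dots$, and call them slots. Slot $n$ occurs at time $n/M$, and each node has asymptotically $\nu N$ slots per unit time. Let $\boldsymbol a_n$ be the normalized row and $\omega_{(n)}$ the relaxation of slot $n$. We first study the serial recursion

$$
\boldsymbol e_{n+1}=(\boldsymbol I-\omega_{(n)}\boldsymbol a_n\boldsymbol a_n^T)\boldsymbol e_n,\qquad\boldsymbol e_0=\boldsymbol x,
$$

on a fixed time horizon. Each row occupies boundedly many slots. The propagator $\Phi(n,m)$ from slot $m$ to slot $n$ is a contraction by A3.

*Step 1: the mean propagator.* Fix a normalized row $\boldsymbol a$ of node $k$. A circle marks quantities computed with all factors containing $\boldsymbol a$ deleted. Let $n_0<n_1<\cdots$ be its slots from $m$ on. For a vector $\boldsymbol b$, put $\epsilon_p=\omega_k\boldsymbol a^T\Phi(n_p,m)\boldsymbol b$. Telescoping gives

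$$
\Phi(n,m)\boldsymbol b=\Phi^\circ(n,m)\boldsymbol b-\sum_{n_p<n}\epsilon_p\,\Phi^\circ(n,n_p)\boldsymbol a,\tag{10}
$$

$$
\epsilon_p/\omega_k+\sum_{q<p}\boldsymbol a^T\Phi^\circ(n_p,n_q)\boldsymbol a\;\epsilon_q=\boldsymbol a^T\Phi^\circ(n_p,m)\boldsymbol b.\tag{11}
$$

The triangular system (11) has bounded size and bounded inverse.

By (10), changing one row changes $\operatorname{tr}\Phi$ by $O(1)$. The Efron–Stein inequality therefore gives $N^{-1}\operatorname{tr}\Phi^\circ=g_N+O(N^{-1/2})$ in $L^2$, where $g_N=N^{-1}E\operatorname{tr}\Phi$. The same holds for $\boldsymbol a^T\Phi^\circ\boldsymbol a$, because $\boldsymbol a$ is uniform on the sphere and independent of $\Phi^\circ$. These errors are bounded, so all their moments tend to zero.

For $\boldsymbol b=\boldsymbol a$, the number $\epsilon_p$ is the drop of $\operatorname{tr}\Phi(\cdot,m)$ across slot $n_p$. The functions $g_N$ are uniformly Lipschitz in both time variables. By (11), every subsequential limit satisfies

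$$
g(t,t')=1-\nu\sum_k\int_{t'}^tf_k(v,t')\,dv,
$$

$$
f_k(t,t')=\omega_k\Big[g(t,t')-\sum_{p\ge1}g(t,t-p\ell_k)f_k(t-p\ell_k,t')\Big],
$$

with $f_k=0$ for $t<t'$. Here $f_k(t,t')$ is a polynomial of bounded degree in values of $g$ at times up to $t$. Gronwall's inequality gives uniqueness. The function $g(t-t')$ from (2)–(3) is a solution, so it is the limit.

*Step 2: second moments.* Take $\boldsymbol b=\boldsymbol x$ and $m=0$. The right side of (11) is $O(N^{-1/2})$ in every moment. Hence so are $\epsilon_p$, $\|\boldsymbol e_n-\boldsymbol e_n^\circ\|$ and $\boldsymbol a^T\boldsymbol e_n$. Up to $o(N^{-1/2})$ in $L^2$,

$$
\epsilon_p=\sum_{q\le p}h_k(p-q)\,\boldsymbol a^T\boldsymbol e^\circ_{n_q},\qquad
\boldsymbol a^T\boldsymbol e_{n'}=\boldsymbol a^T\boldsymbol e^\circ_{n'}-\sum_{n_q<n'}g\Big(\frac{n'-n_q}M\Big)\epsilon_q .
$$

Let $Q_N(n,n')=E\,\boldsymbol e_n^T\boldsymbol e_{n'}$. By independence, $N E[(\boldsymbol a^T\boldsymbol e_n^\circ)(\boldsymbol a^T\boldsymbol e_{n'}^\circ)]=Q_N(n,n')+o(1)$. The increment of $Q_N(\cdot,n')$ across slot $n_p$ is $-E[\epsilon_p\boldsymbol a^T\boldsymbol e_{n'}]=O(1/N)$. Thus $Q_N$ is uniformly Lipschitz in time, and every subsequential limit satisfies

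$$
\partial_tQ(t,t')=-\nu\sum_{k,p}h_k(p)Q(t-p\ell_k,t')+\nu\sum_{k}\sum_{j\in\mathbb Z}g(t'-t-j\ell_k)\tilde R_k(t,t+j\ell_k),
$$

where $\tilde R_k(t,t')=\sum_{p,q}h_k(p)h_k(q)Q(t-p\ell_k,t'-q\ell_k)$. Rotation invariance gives $Q(0,t')=g(t')$. Variation of constants now yields

$$
Q(t,t')=g(t)g(t')+\nu\sum_{l,j}\int_0^tg(t-v)g(t'-v-j\ell_l)\tilde R_l(v,v+j\ell_l)\,dv .
$$

Convolving with $h_k$ in both variables gives a Volterra equation for $\tilde R$ whose Neumann series is (4). Hence $\tilde R=R$, and $Q$ is unique. Since $\|\boldsymbol e\|^2$ drops by $(2-\omega_k)\epsilon_p^2/\omega_k$ across slot $n_p$,

$$
-\frac d{dt}Q(t,t)=\nu\sum_k\frac{2-\omega_k}{\omega_k}R_k(t,t).\tag{12}
$$

By rotation invariance we may take $\boldsymbol x$ uniform on the sphere. The concentration argument of Step 1, applied to $\Phi^T\Phi$ and $\Phi$, gives $\|\boldsymbol e_n\|^2\to Q(t,t)$ and $\boldsymbol x^T\boldsymbol e_n\to g(t)$ in probability when $n/M\to t$.

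*Step 3: decay.* The null-space component of $\boldsymbol e_n$ is always $\boldsymbol x_\perp=\boldsymbol x-\boldsymbol\Theta^+\boldsymbol y$, and $\|\boldsymbol x_\perp\|^2\to1-\kappa$. So $\|\boldsymbol e_n-\boldsymbol x_\perp\|^2\to D(t):=Q(t,t)-1+\kappa$. The Cauchy–Schwarz inequality gives the stated bound on $g$.

Consider a window of $\max_kL_k$ iterations starting at slot $n$. It contains every row. Let $\mathcal L$ be the strictly lower triangular part of the Gram matrix of its slots. We claim that $\|\mathcal L\|\le C$ with probability tending to one, with $C$ independent of $t$.

The singular values of a $p\times N$ standard Gaussian matrix, $p\le N$, lie within $\sqrt p+v$ of $\sqrt N$ with probability at least $1-2e^{-v^2/2}$ [13]. Cut the window into boundedly many pieces without repeated rows. The blocks of $\mathcal L$ between different pieces are then bounded. Within a piece, $\mathcal L$ is a sum over dyadic scales $p$ of block diagonal matrices, whose blocks are off-diagonal corners of Gram matrices of at most $p$ rows. All these blocks have norm $O(\sqrt{(p+\log N)/N})$, and summing over scales proves the claim.

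In the window, $\boldsymbol a_j^T\boldsymbol e_n=\boldsymbol a_j^T\boldsymbol e_j+\sum_i\mathcal L_{ji}\omega_{(i)}\boldsymbol a_i^T\boldsymbol e_i$. Since $\kappa<1$, the same singular value bound gives

$$
c\|\boldsymbol e_n-\boldsymbol x_\perp\|^2\le\sum_j(\boldsymbol a_j^T\boldsymbol e_n)^2\le C\sum_j(\boldsymbol a_j^T\boldsymbol e_j)^2 .
$$

The last sum is at most a constant times the drop of $\|\boldsymbol e\|^2$ over the window. Hence $D(t+\max_k\ell_k)\le(1-c')D(t)$. Integrating (12) now gives the formula for $D$ in (5).

*Step 4: the network.* Let $\tilde{\boldsymbol w}_k=\boldsymbol x-\boldsymbol w_k$ and $\bar{\boldsymbol w}=\sum_k\pi_k\tilde{\boldsymbol w}_k$. From (1),

$$
\tilde{\boldsymbol w}_k(i)-\bar{\boldsymbol w}(i)=-\mu\sum_{j<i}\sum_{l,m}(\boldsymbol A^{i-j}-\boldsymbol\pi\boldsymbol 1^T)_{lk}S_{ml}\,\boldsymbol u_m(j)\boldsymbol u_m^T(j)\tilde{\boldsymbol w}_l(j).\tag{13}
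$$

The coefficients decay geometrically in $i-j$. With probability tending to one, all squared row norms are $1/\kappa+o(1)$ and all inner products of distinct rows are $o(1)$.

Let $\mathcal R$ be the Euclidean norm of the array of all residuals $\boldsymbol u_m^T(i)\tilde{\boldsymbol w}_l(i)$ over the horizon. A row repeats only after at least $\min_kL_k$ iterations. So (13) and Young's inequality show that replacing $\tilde{\boldsymbol w}_l$ by $\bar{\boldsymbol w}$ changes this array by $o(1)\mathcal R$ in norm.

The increment of $\bar{\boldsymbol w}$ is a sum of $P$ terms, one along each current row. Applying them one at a time produces a sequence with

$$
\bar{\boldsymbol e}_{n+1}=\bar{\boldsymbol e}_n-\omega_{(n)}\boldsymbol a_n(\boldsymbol a_n^T\bar{\boldsymbol e}_n+\delta_n),\qquad\sum_n\delta_n^2\le o(1)\sum_n(\boldsymbol a_n^T\bar{\boldsymbol e}_n)^2 .
$$

By A3, any recursion of this form satisfies

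$$
\|\bar{\boldsymbol e}_{n+1}\|^2\le\|\bar{\boldsymbol e}_n\|^2-c(\boldsymbol a_n^T\bar{\boldsymbol e}_n)^2+C\delta_n^2.
$$

Summing gives $\mathcal R=O(1)$ and $\sum\delta_n^2=o(1)$. The same inequality for $\bar{\boldsymbol e}-\boldsymbol e$ gives $\sup_n\|\bar{\boldsymbol e}_n-\boldsymbol e_n\|=o(1)$. By Step 2, $\max_n|\boldsymbol a_n^T\boldsymbol e_n|\to0$ in probability. So all residuals tend to zero uniformly, and so does (13). This proves (5). ∎

## Appendix B: Proof of Proposition 2

Put $J_n(\gamma)=\nu\sum_k\int_0^\infty e^{2\gamma t}R_k^{(n)}(t,t)\,dt\ge0$. By (5), $r=\sup\{\gamma:\sum_nJ_n(\gamma)<\infty\}$.

We first show that $r\le\gamma_1$. Since $J_0(\gamma)<\infty$ for $\gamma<r$, the transform $\hat f_k=\hat h_k\hat g$ is analytic in $\operatorname{Re}s>-r$ and tends to zero along vertical lines. By Proposition 1, $\hat g$, $\Psi_k$ and $\hat h_k$ are meromorphic there. A pole of $\hat h_k$ would repeat periodically along a vertical line, and $\hat g$ would vanish at all these points. This contradicts $s\hat g=1-\nu\sum_k\hat f_k\to1$. So $\hat h_k$ is analytic, and Cauchy's estimates give $r\le\gamma_1$.

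Now let $0\ne\gamma<\gamma_1$. Since $\Psi_k$ has a pole at $0$, we have $\sum_nh_k(n)=0$. Hence $f_k$ decays at every rate below $\gamma_1$. The function

$$
c_k(v)=\nu\int e^{\gamma(2t+v)}f_k(t)f_k(t+v)\,dt
$$

is continuous, decays exponentially, and has Fourier transform $V_kW$. Put $y_k^{(n)}(j)=\nu\int e^{\gamma(2t+j\ell_k)}R_k^{(n)}(t,t+j\ell_k)\,dt$. By (4) and Fubini's theorem,

$$
y_k^{(0)}(j)=c_k(j\ell_k),\qquad y_k^{(n+1)}(j)=\sum_{l,j'}c_k(j\ell_k-j'\ell_l)\,y_l^{(n)}(j').\tag{14}
$$

By Poisson summation, the Fourier series of these sequences satisfy $Y_k^{(0)}=V_k\mathcal P_kW$ and $Y^{(n+1)}=\mathcal KY^{(n)}$. Also $J_n=\sum_k\langle Y_k^{(n)}\rangle$.

The functions $V_k$ and $\mathcal P_kW$ are bounded above and below, and $\mathcal H$ preserves positivity. Hence $J_n\asymp(1,\mathcal H^n1)$. For bounded $Y$ we have $(Y,\mathcal H^nY)\le\|Y\|_\infty^2(1,\mathcal H^n1)$. Such $Y$ are dense, so the spectral theorem gives $J_n^{1/n}\to\Lambda$.

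Each $\log J_n$ is convex and nondecreasing in $\gamma$. So $\log\Lambda$ extends to a function with these properties on $(-\infty,\gamma_1)$. By (6) and (7), $\Lambda\le P\max_k\|V_k\mathcal P_kW\|_\infty\to0$ as $\gamma\to-\infty$. Convexity then forces all one-sided derivatives to be positive. The root test completes the proof. ∎

## Appendix C: Proof of Proposition 3

In this appendix $\ell=\ell^0$.

*Step 1: signs.* Equations (2) and (3) give

$$
f_k'(t)=-\nu\sum_{l}\sum_{n\ge0}h_l(n)f_k(t-n\ell_l)
$$

almost everywhere between multiples of $\ell_k$. For $n\ge1$ they also give

$$
h_k(n)=-\omega_kf_k(n\ell_k-),\qquad f_k(n\ell_k)=(1-\omega_k)f_k(n\ell_k-).
$$

We claim that $h_k(n)<0$ for $n\ge1$, and that $f_k>0$ on $(0,\infty)\setminus\ell_k\mathbb Z$. Use induction over the successive points of $\bigcup_l\ell_l\mathbb N$, starting from $f_k(0)=\omega_k$. If the claim holds at earlier times, then $e^{\nu t\sum_l\omega_l}f_k(t)$ is nondecreasing between multiples of $\ell_k$. For $t>\ell_k$ it increases strictly, because of the term with $h_k(1)$. A jump multiplies it by $1-\omega_k\ge0$. This proves the claim, and it follows that $c_k>0$ everywhere.

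*Step 2: the maximum over $\theta$.* On sequences with $y_k(j+n_k)=e^{\mathrm i\theta T}y_k(j)$, the map (14) is the matrix with entries

$$
\sum_{p\in\mathbb Z}c_k(j\ell_k-j'\ell_l-pT)\,e^{\mathrm ip\theta T}.
$$

By Poisson summation, this matrix becomes $K(\gamma,\theta)$ in the basis $j\mapsto\ell_ke^{\mathrm i(\theta+\theta_m)j\ell_k}$. Each displayed entry is a Fourier series with positive coefficients. Its modulus is therefore at most $1-c\operatorname{dist}(\theta,2\pi\mathbb Z/T)^2$ times its value at $\theta=0$. This proves (8), locally uniformly in $\gamma\in(0,\gamma_1)$, and shows that $\Lambda=B(\gamma,0)$.

*Step 3: bounds up to $r_0$.* For $0<\gamma<r_0$ we have $\Lambda<1$. Testing (7) on a single component gives $V_k\mathcal P_kW\le1$. Let $H=\max_k\sup_\theta|\hat h_k(-\gamma+\mathrm i\theta)|$. By (6), $\mathcal P_kW\ge c/(1+\gamma+H)$, so

$$
H^2\le C(1+\gamma+H).
$$

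Since $H\ge|h_1(1)|e^{\gamma\ell_1}$, it follows that $r_0<\infty$ and that $H$ stays bounded as $\gamma\uparrow r_0$. By Step 1, the series $\hat h_k$ converge absolutely on $\operatorname{Re}s\ge-r_0$.

Also $V_kW\le\ell_k$, so $s\hat g=1-\nu\sum_k\hat h_k\hat g$ is bounded on $-r_0<\operatorname{Re}s<0$. Thus $s+\nu\sum_k\hat h_k$ has no zero on $\operatorname{Re}s=-r_0$. The relations (6) extend continuously to this line, and $K(r_0,0)$ is irreducible with spectral radius at most one.

*Step 4: continuation past $r_0$.* The relations (6) form a closed fixed-point system for the finitely many unknowns $\hat h_k(s+\mathrm i\theta_j)$. By Step 3, this system is analytic in $s$ and in the unknowns near their values at $s=-r_0$. Its differential in the unknowns is

$$
\delta\hat h\longmapsto\Big(\nu\,\hat h_k^2\;\mathcal P_k\big(\hat g^2\textstyle\sum_l\delta\hat h_l\big)\Big)_k.\tag{15}
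$$

Let $\tilde K$ be obtained from $K$ by replacing the diagonal entries $V_k\mathcal P_kW$ with $V_k|\mathcal P_k\hat g^2|$. Then $\tilde K\le K$, and $\tilde K$ dominates (15) entrywise.

The number $\hat g(-r_0)^2$ is positive, while $\hat g(-r_0+\mathrm i\theta)^2$ has negative real part for large $|\theta|$. So some entry of $\tilde K(r_0,0)$ is strictly smaller than that of $K(r_0,0)$. By the Perron–Frobenius theorem, $\tilde K(r_0,0)$ has spectral radius less than one.

The implicit function theorem now continues each $\hat h_k$ analytically through $s=-r_0$. By Step 1 and Pringsheim's theorem, its series converges in a larger half-plane. In a slightly larger half-plane, the only zero of $s+\nu\sum_k\hat h_k$ is still $0$. Since $\hat g-1/s=O(|s|^{-2})$, we may shift the contour of the inverse Laplace transform, and this gives $\gamma_1>r_0$. The remaining assertions follow from Proposition 2. ∎

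## Appendix D: Dependence of the Transforms on the Partition

A superscript $0$ refers to $\ell^0$. Put $\varepsilon'=\varepsilon\log(1/\varepsilon)$. We show that there is $\gamma_2>r_0$ such that, for small $\varepsilon$, we have $\gamma_1(\ell)\ge\gamma_2$ and

$$
|\hat h_k(s)-\hat h_k^0(\rho_ks)|\le C\varepsilon',\qquad
|\hat g(s)-\rho_k\hat g^0(\rho_ks)|\le C\,\frac{\varepsilon'+\min(1,\varepsilon|s|)}{|s|^2}\tag{16}
$$

on $\operatorname{Re}s>-\gamma_2$.

By (8) and Step 4 of Appendix C, $\tilde K(r_0,\theta)$ has spectral radius less than one for all $\theta$. By compactness, the same holds at some $\gamma_2\in(r_0,\gamma_1(\ell^0))$. There, $\sigma=\sum_n\tilde K^n\boldsymbol 1$ defines continuous positive periodic functions $\sigma_k(\theta)$ with $\tilde K\sigma\le(1-2c)\sigma$ for some $c>0$.

Let $\mathcal X$ be the space of tuples $\mathsf h$ such that $\mathsf h_k$ is bounded and continuous on $\operatorname{Re}s\ge-\gamma_2$, is analytic inside, has period $2\pi\mathrm i/\ell_k$, and vanishes at $0$. Give it the norm

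$$
\max_k\sup_\theta|\mathsf h_k(-\gamma_2+\mathrm i\theta)|/\sigma_k(\rho_k\theta).
$$

By the maximum principle, this norm is equivalent to the supremum norm, uniformly in $\varepsilon$.

The functions $\check h_k(s)=\hat h_k^0(\rho_ks)$ form an element of $\mathcal X$, and $|\check h_k-\hat h_k^0|\le C\min(1,\varepsilon|s|)$. Let $\mathsf h$ be within a small distance $\eta$ of $\check h$, and compute $\hat g$ and $\Psi_k$ from it by (6). The function $1/(s\hat g^0)$ is bounded away from zero. The function $1/(s\hat g)$ differs from it by $O(\eta+\varepsilon)$, where near $0$ we use the Schwarz lemma. So $\hat g$ has only a simple pole at $0$, and the second bound in (16) holds with $\eta$ in place of $\varepsilon'$.

It follows that

$$
E_k:=\Psi_k-\Psi_k^0(\rho_k\,\cdot)=\mathcal P_k\big[\hat g-\rho_k\hat g^0(\rho_k\,\cdot)\big]
$$

is $O(\eta+\varepsilon')$ on the boundary line. Its poles are simple and lie at zeros of $\check h_k$. Hence $\check h_kE_k$ is bounded and analytic, and is $O(\eta+\varepsilon')$ on the whole half-plane. The map

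$$
\mathcal T(\mathsf h)_k=\frac{\omega_k}{1+\omega_k\Psi_k}=\frac{\check h_k}{1+\check h_kE_k}
$$

therefore takes values in $\mathcal X$, and $\|\mathcal T(\check h)-\check h\|=O(\varepsilon')$.

The differential of $\mathcal T$ is (15), with $\mathcal T(\mathsf h)_k$ in place of $\hat h_k$. To bound its $k$th component, restrict $\theta$ to one period and take the factor $\delta\hat h_k$ outside $\mathcal P_k$ in the term $l=k$. The series have uniformly small tails. As $\eta,\varepsilon\to0$, the resulting bound converges uniformly to $(\tilde K\sigma)_k/\sigma_k\le1-2c$.

Thus $\mathcal T$ is a $(1-c)$-contraction on a ball of fixed radius, and it has a fixed point within $O(\varepsilon')$ of $\check h$. Take the Taylor coefficients of the fixed point in $e^{-s\ell_k}$, and the function $g$ that they determine through (2). By (6) they satisfy (3), so by uniqueness the fixed point is the true $\hat h$. This proves (16). Cauchy's estimates and a contour shift give $\gamma_1(\ell)\ge\gamma_2$. ∎

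## Appendix E: Proof of Theorem 1

Put $E_*=\mathsf a\beta^{1/3}\alpha^{2/3}\asymp\varepsilon^{2/3}$. We prove that

$$
\Lambda(\gamma,\ell)=B(\gamma,0)-(1+o(1))E_*\qquad\text{as }(\gamma,\ell)\to(r_0,\ell^0).\tag{17}
$$

Theorem 1 follows by evaluating (17) at $\gamma=r_0+(1\pm\eta)E_*/\partial_\gamma B(r_0,0)$, for arbitrary $\eta>0$, and applying Proposition 2.

*Step 1: ground-state substitution.* Set

$$
F_k(\theta)=\varphi_k(\gamma,\rho_k\theta),\qquad b_k=F_k^2/V_k,\qquad G_k(\theta)=B(\gamma,0)-B(\gamma,\rho_k\theta)\ge0 .
$$

We have $|\varphi_l(\gamma,\rho_l\theta)-\varphi_l(\gamma,\rho_k\theta)|\le C\min(1,\varepsilon|\theta|)$. Together with (16), this gives $(\mathcal KF)_k/F_k=B(\gamma,\rho_k\theta)+O(\varepsilon')$ uniformly. Substitute $Y_k=F_k\chi_k$ in (7) and use Lagrange's identity

$$
\Big|\sum_kF_k\chi_k\Big|^2=\Big(\sum_lF_l\Big)\sum_kF_k|\chi_k|^2-\sum_{k<l}F_kF_l|\chi_k-\chi_l|^2 .
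$$

We obtain $B(\gamma,0)-\Lambda=\inf\mathcal E+O(\varepsilon')$. The infimum is over $\sum_k\langle b_k|\chi_k|^2\rangle=1$, and

$$
\mathcal E=\sum_k\langle b_kG_k|\chi_k|^2\rangle+\sum_{k<l}\frac1{2\pi}\int_{\mathbb R} WF_kF_l\,|\chi_k-\chi_l|^2\,d\theta.\tag{18}
$$

Since $\varepsilon'=o(E_*)$, it remains to show that $\inf\mathcal E\sim E_*$.

*Step 2: a model problem.* From now on, $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. The ground state of $-d^2/dt^2+|t|$ is $\mathrm{Ai}(|t|-\mathsf a)$, with eigenvalue $\mathsf a$. By scaling,

$$
\inf_{\|z\|=1}\int\big(\beta|z'|^2+\alpha|t||z|^2\big)dt=E_*.\tag{19}
$$

For $J\ge1$ define

$$
U_J(v)=\sum_{|p|\ge J}\frac{|1-e^{2\pi\mathrm ipv}|^2}{(2\pi p)^2}.
$$

On $[0,1]$ we have $U_1(v)=v(1-v)$. Hence $U_J(v)\le|v|$, and $U_J(v)\sim|v|$ as $v\to0$. Also $U_J$ is continuous, has period one, and is positive off the integers. Put

$$
\tau=\frac T{n_*},\qquad Z=T\sum_k\overline{\varphi_k^2/V_k^0},\qquad\lambda_{kl}=\frac{T\,\overline{\varphi_k\varphi_l}}Z,\qquad\Delta_{kl}=\frac1{\rho_k}-\frac1{\rho_l}.
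$$

Then $\alpha':=\sum_{k<l}\lambda_{kl}|\Delta_{kl}|\sim\alpha$. We claim that, for fixed $J$,

$$
\mathcal E_J(z):=\int\Big(\beta|z'|^2+\sum_{k<l}\lambda_{kl}\,\tau\,U_J(\Delta_{kl}t/\tau)\,|z|^2\Big)dt\ \ge\ (1-o(1))E_*\|z\|^2.\tag{20}
$$

The potential is a convex combination of potentials $\alpha'R\,U_J(t/R)$ with $R=\tau/|\Delta_{kl}|\ge c/\varepsilon$, so it suffices to treat one of them. Given $\eta>0$, choose $v_0<1/2$ with $U_J(v)\ge(1-\eta)|v|$ for $|v|\le v_0$.

Take smooth cutoffs $\xi_m(t/R)$ with $\sum_m\xi_m^2=1$. Use one supported within $v_0$ of each integer, and one that vanishes within $v_0/2$ of all integers. The IMS identity gives

$$
\sum_m\|(\xi_mz)'\|^2=\|z'\|^2+O(R^{-2})\|z\|^2,
$$

and $R^{-2}=O(\varepsilon^2)$. A translate of (19) applies to each piece of the first kind, with the loss of a factor $1-\eta-o(1)$. On the last piece the potential is at least a positive constant. This proves (20).

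*Step 3: lower bound.* We may assume that $\mathcal E\le2E_*$. Fix $\eta>0$, and put $b_{kj}=(\varphi_k^2/V_k^0)(r_0,\theta_j)$. Choose $\vartheta\in(0,1/T)$ so small that the following holds for $(\gamma,\ell)$ near $(r_0,\ell^0)$. On $|\theta-\theta_j/\rho_k|\le3\vartheta$, the functions

$$
F_k,\qquad b_k,\qquad G_k/(\theta-\theta_j/\rho_k)^2
$$

are within a factor $1\pm\eta$ of $\varphi_k(r_0,\theta_j)$, $b_{kj}$ and $\beta$, respectively. In this step, constants multiplying powers of $\varepsilon$ may depend on $\eta$ but not on $J$.

Define $z_{kj}$ through its Fourier transform,

$$
\hat z_{kj}(\theta)=\chi_k(\theta_j/\rho_k+\theta)\,1_{|\theta|\le\vartheta}.
$$

It depends on $j$ only modulo $n_k$. Outside these windows $G_k\ge c$ by (8), so the rest of $\chi_k$ has mean square $O(\varepsilon^{2/3})$. The weights $\ell_k^0b_{kj}$, taken over $k$ and $j\bmod n_k$, sum to $Z$. Put

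$$
z=Z^{-1}\sum_{k,j}\ell_k^0b_{kj}|z_{kj}|.
$$

By Plancherel's theorem, the inequality $\big||z_{kj}|'\big|\le|z_{kj}'|$ and convexity, the first sum in (18) is at least $(1-O(\eta))Z\beta\|z'\|^2$.

For $|j|\le c/\varepsilon$ with $c$ small, the interval $I_j=[\theta_j-2\vartheta,\theta_j+2\vartheta]$ contains the $j$th window of every node and meets no other window. Fix $k<l$ and put $d_j^2=\frac1{2\pi}\int_{I_j}|\chi_k-\chi_l|^2$. Then

$$
d_j=\big\|z_{kj}e^{\mathrm i\theta_j\Delta_{kl}t}-z_{lj}\big\|+O(\varepsilon^{1/3}).\tag{21}
$$

For $0\le j<n_*$, (18) gives $d_j=O(\varepsilon^{1/3})$, so $\big\||z_{kj}|-|z_{lj}|\big\|=O(\varepsilon^{1/3})$. Since $K$ is irreducible, every $|z_{kj}|$ is within $O(\varepsilon^{1/3})$ of $z$. The normalization of $\chi$ then gives $Z\|z\|^2=1+O(\eta)$.

Now compare (21) at $j+pn_*$ with (21) at $j$, where $0\le j<n_*$. The functions $z_{kj}$ and $z_{lj}$ are unchanged, and $\theta_j$ increases by $2\pi p/\tau$. The triangle inequality gives

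$$
d_{j+pn_*}=\big\|z\,(1-e^{2\pi\mathrm ip\Delta_{kl}t/\tau})\big\|+O(\varepsilon^{1/3}).\tag{22}
$$

For $J$ large and $|p|\ge J$, the weight $WF_kF_l$ on $I_{j+pn_*}$ equals

$$
(1+O(\eta))\,(\varphi_k\varphi_l)(r_0,\theta_j)\,\frac{\tau^2}{(2\pi p)^2}.
$$

Square (22), using $(u+v)^2\ge(1-\eta)u^2-v^2/\eta$. Then sum with these weights over $0\le j<n_*$, $J\le|p|\le c'/\varepsilon$ and $k<l$. The omitted terms of $U_J$ total $O(\varepsilon)$, and $n_*\tau=T$. Therefore

$$
\mathcal E\ge(1-O(\eta))\,Z\,\mathcal E_J(z)-C_\eta\,\varepsilon^{2/3}/J-O(\varepsilon).
$$

Apply (20), and let first $(\gamma,\ell)\to(r_0,\ell^0)$, then $J\to\infty$, and then $\eta\to0$. This gives $\inf\mathcal E\ge(1-o(1))E_*$.

*Step 4: upper bound.* Choose $\zeta$ with smooth compactly supported Fourier transform and

$$
\int\big(|\zeta'|^2+|t||\zeta|^2\big)dt\le(\mathsf a+\eta)\|\zeta\|^2 .
$$

Let $z(t)$ be a multiple of $\zeta((\alpha/\beta)^{1/3}t)$ with $Z\|z\|^2=1$, and set $\chi_k(\theta)=\sum_j\hat z(\theta-\theta_j/\rho_k)$. Then $\sum_k\langle b_k|\chi_k|^2\rangle\to1$, and the first sum in (18) is $(1+o(1))Z\beta\|z'\|^2$.

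In the second sum, the frequencies $|\theta|>c/\varepsilon$ contribute $O(\varepsilon)$, because $W=O(\theta^{-2})$. At lower frequencies the $\chi_k$ vanish outside the intervals $I_j$, and (21) is exact with $z_{kj}=z$. So (22) holds with error $O(\varepsilon\|tz\|)=O(\varepsilon^{2/3})$. For fixed large $J$, the terms with $|p|<J$ contribute $O(\varepsilon^{4/3})$. Summing the others as in Step 3 and using $U_J(v)\le|v|$, we get

$$
\mathcal E\le(1+O(\eta))\,Z\,\mathcal E_J(z)+O(\varepsilon)\le(1+O(\eta))E_* .
$$

Since $\eta$ is arbitrary, (17) follows. ∎
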